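\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Imperishable Samples at the Optimal Rate: Learning the Value of Every Policy from Returns Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter critic predicts the expected return of a policy from earlier pairs of policies and returns, without observing states or actions. Its existing analysis assumes that it becomes uniformly accurate. We determine what this accuracy costs. For a Markov decision process with $S$ states, $A$ actions and bounded distribution mismatch, we construct a critic that evaluates an unlimited, adaptively chosen sequence of policies to accuracy $\eps$. It uses $\tO(S^3A/\eps^2)$ rollouts over its whole lifetime and polynomial time per policy. The budget depends neither on the number of actor updates nor on the parametrization. We prove that it is optimal up to logarithms for $\eps\lesssim S^{-1/2}$. With unlimited computation, the same budget yields one critic that is accurate on all policies at once. However, no polynomial time method can even collect the data for such a critic unless $\mathrm{NP}=\mathrm{RP}$. The construction extends to continuous state spaces with known features.
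\end{abstract}

\section{Introduction}

Consider an agent that can try any policy but is told only the total reward of each attempt. This is the information used by black box policy search in Reinforcement Learning (RL) \cite{mania,vemula}. Such methods are simple, but they pay for new rollouts at every update.

Cervi\~no, Kumar and Ribeiro \cite{ckr} observed that a pair consisting of a policy and its return never becomes invalid. They proposed fitting a \emph{parameter critic} $F$ to all of these imperishable samples and letting the actor climb $F$ in place of the objective $J$. Related architectures appear in \cite{harb,faccio}. The guarantee in \cite{ckr} is stated in terms of $\sup_\theta|F(\theta)-J(\theta)|$, which is assumed to become small. This leaves the central question open: how many returns does it take to know the value of every policy? Smoothness alone gives a bound exponential in the number of parameters. With $S$ states, $A$ actions and horizon $H$, the objective is a polynomial of degree $H$ in the policy table, and estimating its coefficients gives $(SA)^{\mathcal O(H)}/\eps^2$.

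Uniform policy evaluation is well understood when trajectories are visible \cite{kmn,yin}. For fixed $H$ and $A$, importance weighting and a union bound need only $\mathcal O(S/\eps^2)$ episodes. For returns alone, the closest work is by Zhuo, Gupta and Nagarajan \cite{zgn}. They compete with the best policy, with regret roughly $(Ak)^H\sqrt T$ for $k$ states per stage, and show that exponential dependence on $H$ is unavoidable in general. Their method eliminates poor actions and does not evaluate the policies that use them. Results on learning bounded low degree functions \cite{ei} control the mean square error over random policies, which does not protect against an actor that seeks out the errors. To our knowledge, no bound for uniform evaluation from returns was known in which the exponent of $S$ does not grow with the horizon.

In this work we answer the question with three results. First, we give a critic with a finite lifetime budget. It writes the value of a new policy as an affine combination of old returns, checks a certificate for the combination, and samples only when the check fails. This happens $\tO(S)$ times, whatever the actor does. The total cost is $\tO(S^3A/\eps^2)$ rollouts, and the error on a policy is at most $\eps$ times a distribution mismatch coefficient (Theorem~\ref{thm:main}). Second, we prove a matching lower bound (Theorem~\ref{thm:lower}). For fixed $H\ge2$ and $A$, discarding the trajectory therefore raises the cost from linear to cubic in $S$. Third, we show that uniform accuracy, although attainable with the same budget, is computationally out of reach (Theorem~\ref{thm:hard}). An efficient critic can be accurate on every policy that it is asked about, but it cannot be accurate on all of them in advance.

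\section{Policy Evaluation as a Black Box Problem}

We consider an unknown Markov decision process (MDP) with $S$ states and $A\ge2$ actions. An episode starts at time $1$ from a distribution $\rho^0$. After each action the agent collects a bounded reward and either moves or stops, according to a law that depends on the current state and action. The expected length of an episode is finite from every state and under every policy.

A policy is a table $\pi(a|s)$. We write $V^\pi$ and $Q^\pi$ for its value functions, $J(\pi)=\E_{s\sim\rho^0}V^\pi(s)$ for the objective, and $d^\pi(s)$ for the expected number of visits to $s$. An actor with parameters $\theta\in\mathbb R^p$ is any map $\theta\mapsto\pi_\theta$.

In a \emph{rollout}, the learner submits a table for each time step and observes only the total reward $Y$.

\begin{assumption}[Normalized Returns]\label{as:return}
Every rollout satisfies $\E e^{|Y|}\le3$.
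\end{assumption}

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $\tO$ hides powers of the logarithms of its argument and of the inverse failure probability.

\subsection{The Finite and Infinite Horizon Cases}

In the finite horizon case the states are divided into $H$ consecutive layers, $S$ counts all of them, and $Y\in[0,1]$. Assumption~\ref{as:return} holds. The state determines the time, so every rollout is a noisy evaluation of $J$ at a single table.

In the infinite horizon case we use a geometric horizon, as in \cite{ckr}. The episode stops with probability $1-\gamma$ after each step, and rewards in $[-1,1]$ are multiplied by $t=(1-\gamma)/2$. Then $J$ is $t$ times the discounted value, and
\[
\E e^{|Y|}\le\frac{1-\gamma}{e^{-t}-\gamma}\le2 .
\]

\subsection{Coverage and Zeroth Order Probes}

The learner fixes a reference policy $\pi^0$ and the law of a random time $\tau$, drawn independently of the episode. Let $w(s)$ be the unknown probability that an episode under $\pi^0$ is in state $s$ at time $\tau$. Define
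\[
q_\pi(s)=\frac{d^\pi(s)}{w(s)},\qquad C(\pi)=\frac{\|q_\pi\|}{\sqrt S},
\]
where $0/0=0$, and $C(\pi)=\infty$ if $\pi$ visits a state with $w(s)=0$. This root mean square is at most the usual distribution mismatch $\max_s q_\pi(s)$ \cite{kl}.

In the finite horizon case we take $\pi^0$ uniform and $\tau$ uniform on $\{1,\dots,H\}$. Every MDP then satisfies
\begin{equation}\label{eq:Cfinite}
C(\pi)\le HA^{H-1}.
\end{equation}
In the infinite horizon case, if $\rho^0(s)\ge\rho_{\min}$ for all $s$, the choice $\tau=1$ gives
\begin{equation}\label{eq:Cinfinite}
C(\pi)\le\frac1{(1-\gamma)\rho_{\min}\sqrt S}.
\end{equation}

A \emph{probe} of $\pi$ draws $\tau$ and a uniformly random map $b$ from states to actions. It runs $\pi^0$ before time $\tau$, plays $b$ at time $\tau$, and runs $\pi$ afterwards. By the Markov property,
\begin{equation}\label{eq:probe}
\E[Y\mid b]=c+\sum_s w(s)Q^\pi(s,b(s)),
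\end{equation}
where $c$ is the expected reward before time $\tau$. The same identity is used one state at a time in \cite{zgn}. It gives access to the weighted advantage
\[
G^\pi(s,a)=w(s)\big(Q^\pi(s,a)-V^\pi(s)\big).
\]
For a table $x$, let $(L_\pi x)(s)=\sum_a\pi(a|s)x(s,a)$.

\begin{lemma}\label{lem:structure}
The following hold with $\nu=S+1$ and $R=6SA$.
\begin{itemize}
\item[(a)] $\|L_\pi\|\le1$ and $L_\pi G^\pi=0$.
\item[(b)] $J(\pi)-J(\pi')=\langle q_\pi,L_\pi G^{\pi'}\rangle$ whenever $\|q_\pi\|<\infty$.
\item[(c)] The vectors $v^\pi=(1,G^\pi)$ span a space of dimension at most $\nu$, and $\|v^\pi\|^2\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. Part (b) is the performance difference identity \cite{kl}, obtained by telescoping $V^{\pi'}$ along an episode of $\pi$. By the Bellman equation, $v^\pi$ is the image of $(1,V^\pi)$ under a linear map that does not depend on $\pi$. Finally, $|\E[Y|b]|\le\ln3$ by Jensen's inequality. Changing $b$ at one state in \eqref{eq:probe} gives $w(s)|Q^\pi(s,a)-Q^\pi(s,a')|\le2\ln3$. Hence $G^\pi(s,a)^2\le5$.
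\end{proof}

\section{Sample Reuse with a Certified Critic}

Suppose that the policies $\pi_1,\dots,\pi_k$, called \emph{anchors}, have been sampled. Let $M(\pi)$ be the matrix with columns $L_\pi G^{\pi_i}$. For real weights with $\sum_i\lambda_i=1$, Lemma~\ref{lem:structure}(b) gives
\begin{equation}\label{eq:key}
J(\pi)-\sum_i\lambda_iJ(\pi_i)=\langle q_\pi,M(\pi)\lambda\rangle .
\end{equation}
If $M(\pi)\lambda$ is small, the old returns determine $J(\pi)$, however far $\pi$ is from the anchors. This condition can be checked without running $\pi$. By parts (a) and (c), it can fail only when $v^\pi$ points in a new direction of a space of dimension $S+1$.

For each anchor we run $n$ ordinary rollouts, with average $\hat J_i$, and $n$ probes $(b_{i\ell},Y_{i\ell})$. We store $\pi_i$, $\hat J_i$ and
\[
\hat B_i(s,a)=\frac An\sum_{\ell=1}^nY_{i\ell}\,\mathbf 1\{b_{i\ell}(s)=a\}.
\]
By \eqref{eq:probe}, the mean of $\hat B_i(s,a)$ is $w(s)Q^{\pi_i}(s,a)$ plus a term that does not depend on $a$. Therefore $(L_\pi-L_{\pi_i})\hat B_i$ has mean $L_\pi G^{\pi_i}$ for each fixed $\pi$. Let $\hat M(\pi)$ be the matrix with these columns. The critic solves the least squares problem
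\begin{equation}\label{eq:ls}
U(\pi)=\min_{\sum_i\lambda_i=1}\ \|\hat M(\pi)\lambda\|^2+\eta^2\|\lambda\|^2,
\end{equation}
with $U=\infty$ when there are no anchors.

\begin{algorithm}[h]
\caption{Certified Parameter Critic}\label{alg:critic}
\begin{algorithmic}
\REQUIRE tolerance $\eta$, batch size $n$, cap $K$
\STATE $k\leftarrow0$
\FOR{each policy $\pi$ presented by the actor}
\STATE Compute $U(\pi)$ and the minimizer $\lambda$ in \eqref{eq:ls}
\IF{$U(\pi)\le4\eta^2$}
\STATE Answer $\sum_i\lambda_i\hat J_i$
\ELSIF{$k<K$}
\STATE $k\leftarrow k+1$, $\pi_k\leftarrow\pi$
\STATE Collect $\hat J_k$ and $\hat B_k$, and answer $\hat J_k$
\ELSE
\STATE Declare failure
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Problem \eqref{eq:ls} has the form of regularized Anderson mixing \cite{anderson,scieur}, which has been applied to value iteration in \cite{geist}. The protocol of either answering accurately or asking for data is the ``knows what it knows'' model of \cite{kwik}. We count the requests by the determinant argument familiar from linear bandits \cite{aps}. Unlike in those linear models, the feature $v^\pi$ of a new policy is unknown here. The certificate \eqref{eq:ls} is what makes it unnecessary to know it.

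Given $\eps,\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\eta=\frac{\eps}{8\sqrt S},\qquad K=\big\lceil2\nu\log_2(R/\eta^2)\big\rceil,\\
n=\Big\lceil\frac{192A}{\eta^2}\Big(S\ln(9A)+K\ln9+\ln\frac2\delta\Big)\Big\rceil .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:return} holds. Let an actor present a finite or infinite sequence of policies, each of which may depend on all earlier data. Algorithm~\ref{alg:critic} with \eqref{eq:params} uses at most
\[
2Kn=\mathcal O\Big(\frac{S^2A}{\eps^2}\log\frac{SA}\eps\Big(S\log\frac{SA}\eps+\log\frac1\delta\Big)\Big)
\]
rollouts in total. With probability at least $1-\delta$ it never declares failure, and all of its answers $F(\pi)$ satisfy
\[
|F(\pi)-J(\pi)|\le\eps\max\{1,C(\pi)\}.
\]
Apart from sampling, each answer takes $\mathcal O(SAK+K^3)$ arithmetic operations.
\end{theorem}

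\begin{proof}
The proof is given in the Appendix.
\end{proof}

The algorithm needs no knowledge of $w$ or $C(\pi)$. The actor may take zeroth order steps as in \cite{ckr}, restart, or change its architecture, all on the same budget. An actor that deliberately searches for failed checks produces the uniform critic that \cite{ckr} assumes.

\begin{corollary}\label{cor:uniform}
Suppose that $C(\pi)\le C$ for all $\pi$, with $C\ge1$ known. Then $\tO(S^3AC^2/\eps^2)$ rollouts suffice to output a function $F$ with $\sup_\pi|F(\pi)-J(\pi)|\le\eps$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:critic} with accuracy $\eps/C$. As long as some policy has $U(\pi)>4\eta^2$, present one. These policies form a relatively open set, so we may take the first rational one in a fixed enumeration. On the event of Theorem~\ref{thm:main}, this stops after at most $K$ steps. Every policy then passes the check, and we let $F(\pi)=\sum_i\lambda_i(\pi)\hat J_i$. Lemma~\ref{lem:sound} in the Appendix bounds the error on all policies that pass the check simultaneously.
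\end{proof}

By \eqref{eq:Cfinite}, the cost for an arbitrary MDP of horizon $H$ is $\tO(S^3H^2A^{2H-1}/\eps^2)$. The exponent of $S$ is three at every horizon. By \eqref{eq:Cinfinite}, the discounted values of all stationary policies are learned to accuracy $\eps$ from
\[
\tO\Big(\frac{S^2A}{(1-\gamma)^4\rho_{\min}^2\eps^2}\Big)
\]
rollouts. Maximizing $F$ over any family $\{\pi_\theta\}$ gives a policy within $2\eps$ of the global optimum of that family, with no further rollouts.

\subsection{Continuous State Spaces}

The method relies only on Lemma~\ref{lem:structure} and on estimates of $M(\pi)$. Both are available on a general measurable state space under the following condition.

\begin{assumption}[Known Features]\label{as:features}
The measure $w$ is known. There are at most $m$ known functions $\psi_j(s)$, orthonormal in $L^2(w)$, and at most $m$ known functions $\phi_j(s,a)$, orthonormal in $L^2(w\otimes\mathrm{Unif})$, with $\sum_a\phi_j(s,a)=0$ and $|\phi_j|\le B$, where $B\ge1$. For every $\pi$, the density $d^\pi/w$ exists and lies in the span of the $\psi_j$, and $Q^\pi(s,a)-\frac1A\sum_{a'}Q^\pi(s,a')$ lies in the span of the $\phi_j$.
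\end{assumption}

For example, take a discounted problem with $\tau=1$ and known $\rho^0$. The two span conditions hold if the transition density with respect to $\rho^0$ is $f(s,a)^\top W\psi(s')$ with $f$ known and $W$ unknown, as in \cite{yw}, the mean reward is linear in $f$, and the constants lie in the span of $\psi$. The $\phi_j$ are then obtained by centering and orthonormalizing $f$.

\begin{theorem}\label{thm:features}
Suppose that Assumptions~\ref{as:return} and \ref{as:features} hold. There is a critic that uses $\tO(m^3AB^2/\eps^2)$ rollouts in total and, with probability at least $1-\delta$, answers every policy $\pi$ in any adaptive sequence with error at most $\eps\max\{1,\|d^\pi/w\|_{L^2(w)}\}$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Limits of a Parameter Critic}

In this section we show that neither the budget nor the online form of Theorem~\ref{thm:main} can be substantially improved. Both theorems use finite horizon problems.

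\subsection{How Many Rollouts Are Needed}

\begin{theorem}\label{thm:lower}
Let $m\ge5$, $A\ge2$ and $0<\eps\le1/(224\sqrt m)$. There is a family of MDPs with horizon $2$, $S=2m+1$ states, returns in $\{0,1\}$ and $C(\pi)\le6$ for all $\pi$, with the following property. If a learner uses at most $T$ rollouts and, with probability at least $2/3$ on each member, estimates the values of all deterministic policies to accuracy $\eps$, then
\[
T\ge\frac{m^3(A-1)}{(224\,\eps)^2}.
\]
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

An actor can present all deterministic policies, so the bound applies to online critics as well. In this range of $\eps$, Theorem~\ref{thm:main} is thus optimal jointly in $S$, $A$ and $\eps$, up to logarithms. Adding layers with one state extends the bound to longer horizons. For fixed $H\ge2$ and $A$, the minimax cost over \emph{all} MDPs is therefore $S^3/\eps^2$ up to logarithms, in the same range.

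\subsection{Why the Critic Must Wait for the Actor}

The search in Corollary~\ref{cor:uniform} is not efficient. No other method is, even if the final fit is free.

\begin{theorem}\label{thm:hard}
Consider finite horizon MDPs with three actions and returns in $\{0,1\}$, in which the uniform policy visits every state with probability at least $1/(12S)$. Suppose that a randomized learner chooses its rollouts, as rational tables, in total time polynomial in $S$. Suppose that afterwards, using unlimited computation, it outputs $F$ with $\sup_\pi|F(\pi)-J(\pi)|\le1/5$, with probability at least $2/3$ on each such MDP. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

These MDPs have $C(\pi)\le12S^2$, so Algorithm~\ref{alg:critic} is accurate on them with polynomial resources. In contrast, unless $\mathrm{NP}=\mathrm{RP}$, no choice of network or training rule makes the uniform error in \cite{ckr} small in polynomial time for tabular policies.

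\begin{remark}
Probes may lie outside a restricted family $\{\pi_\theta\}$, and this is necessary. Take two chains with positions $1,\dots,h$ and $2,\dots,h$, and start uniformly on their $S=2h-1$ states, so that $C(\pi)\le S$ with $\tau=1$. At position $j$, a secret action $\sigma_j\in\{0,1\}$ advances. The other action stops with a reward that is a fair coin. Completing the first chain pays $1$, and completing the second pays $0$. If the family uses the same action distribution $\theta_j$ in both chains, the return is Bernoulli with mean $\frac12+\frac1{2S}\prod_j\theta_j(\sigma_j)$. Averaged over $\sigma$, each rollout can be coupled to a fair coin except with probability $2^{-h}$. Hence $T$ rollouts within the family identify $\sigma$ with probability at most $(T+1)2^{-h}$, whereas any critic with uniform error below $1/(4S)$ identifies it.
\end{remark}

\section{Future Directions and Conclusion}

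We have shown that a fixed stock of returns can serve an actor indefinitely, and that $S^3A/\eps^2$ is the right size for this stock under bounded mismatch. We have also shown that uniform accuracy is statistically no more expensive, but is computationally hard. Three questions remain. Our lower bound does not determine the rate for $\eps\gg S^{-1/2}$. We have not shown that the product $S^3C^2$ in Corollary~\ref{cor:uniform} is optimal when $C$ is large. Finally, our infinite horizon probes switch tables at time $\tau$, and we do not know whether rollouts of stationary policies alone admit a polynomial bound in that setting.

\appendix

\subsection{Auxiliary Lemmas and Proofs}

Let $\mathcal E$ be the event that, at all times and for all policies $\pi$,
\begin{equation}\label{eq:event}
\|\hat M(\pi)-M(\pi)\|\le\eta,\qquad\sum_i\big(\hat J_i-J(\pi_i)\big)^2\le\eta^2 .
\end{equation}
The next two lemmas are deterministic. They use only \eqref{eq:event}, the bound $\eta\le1/8$, and properties (a)--(c) of Lemma~\ref{lem:structure} for some $\nu$ and $R$.

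\begin{lemma}\label{lem:sound}
On $\mathcal E$, if $U(\pi)\le4\eta^2$ and $\lambda$ is the minimizer in \eqref{eq:ls}, then
\[
\Big|J(\pi)-\sum_i\lambda_i\hat J_i\Big|\le\eta\,(3\|q_\pi\|+2).
\]
\end{lemma}

\begin{proof}
We have $\|\lambda\|\le2$ and
\[
\|M(\pi)\lambda\|\le\|\hat M(\pi)\lambda\|+\eta\|\lambda\|\le\sqrt{2U(\pi)}\le3\eta .
\]
By Cauchy--Schwarz, the right side of \eqref{eq:key} is at most $3\eta\|q_\pi\|$ in absolute value, and $|\sum_i\lambda_i(\hat J_i-J(\pi_i))|\le2\eta$.
\end{proof}

\begin{lemma}\label{lem:count}
On $\mathcal E$, the number of anchors is always less than $2\nu\log_2(R/\eta^2)$.
\end{lemma}

\begin{proof}
Write $v_i=v^{\pi_i}$ and $\Lambda_k=\eta^2I+\sum_{i\le k}v_iv_i^\top$. We claim that when there are $k$ anchors, a policy $\pi$ passes the check if $v=v^\pi$ satisfies $v^\top\Lambda_k^{-1}v\le1$. For $k=0$ the condition never holds, because $\|v\|\ge1$.

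For $k\ge1$, put $y=\Lambda_k^{-1}v$, $\alpha_i=v_i^\top y$ and $e=\eta^2y$. Then
\[
v=\sum_i\alpha_iv_i+e,\qquad\|\alpha\|^2+\frac{\|e\|^2}{\eta^2}=y^\top\Lambda_ky\le1 .
\]
Split $e=(e_0,e')$. The first coordinate gives $\sum_i\alpha_i=1-e_0\ge7/8$. Applying $L_\pi$ to the other coordinates and using (a) gives $M(\pi)\alpha=-L_\pi e'$. Consequently
\[
\|\hat M(\pi)\alpha\|\le\|e\|+\eta\|\alpha\|\le\sqrt2\,\eta .
\]
The weights $\alpha/(1-e_0)$ are feasible in \eqref{eq:ls}, so $U(\pi)\le3\eta^2(8/7)^2<4\eta^2$. This proves the claim.

Every new anchor therefore satisfies
\[
\frac{\det\Lambda_{k+1}}{\det\Lambda_k}=1+v_{k+1}^\top\Lambda_k^{-1}v_{k+1}>2 .
\]
By (c), the matrix $\sum_{i\le k}v_iv_i^\top$ has rank at most $\nu$ and trace at most $kR$. With $\Gamma=R/\eta^2\ge64$, the arithmetic--geometric mean inequality gives
\[
2^k\le\det(\Lambda_k/\eta^2)\le(1+k\Gamma/\nu)^\nu .
\]
Thus $x=k/\nu$ satisfies $2^x\le1+\Gamma x$. The convex function $2^x-1-\Gamma x$ vanishes at $0$ and is positive at $2\log_2\Gamma$, so it remains positive beyond that point. Hence $x<2\log_2\Gamma$.
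\end{proof}

\begin{lemma}\label{lem:conc}
With the parameters \eqref{eq:params}, $\Pr(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{proof}
Condition on the private randomness of the actor. Whether the $i$th anchor is ever created, and which policy it is, are then determined by the samples of the earlier anchors. Form the $S\times K$ error matrix $N(\pi)=\hat M(\pi)-M(\pi)$ from all anchors ever created, padded with zero columns. The error matrix at any given time is a submatrix of $N(\pi)$. Also, $N(\pi)$ is affine in $\pi$, so its norm is largest at one of the $A^S$ deterministic policies.

Fix a deterministic $\pi$ and unit vectors $u\in\mathbb R^S$, $z\in\mathbb R^K$. Then
\[
n\,u^\top N(\pi)z=\sum_iz_i\sum_{\ell=1}^n(X_{i\ell}-\E_iX_{i\ell}),
\]
where $\E_i$ conditions on the earlier anchors. Under $\E_i$, the $X_{i\ell}$ are independent copies of $X=YZ$, with
\[
Z=A\sum_su_s\big(\pi(b(s)|s)-\pi_i(b(s)|s)\big).
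\]
The terms of $Z$ are independent and centered. Therefore
\[
\E_iZ^2=A\sum_su_s^2\sum_a\big(\pi(a|s)-\pi_i(a|s)\big)^2\le2A,
\]
and $|Z|\le A\sqrt S$. The variable $Z$ is a function of $b$, and Assumption~\ref{as:return} gives $\E_i[|Y|^j\mid b]\le3\,j!$. For $j\ge2$ it follows that $\E_i|X|^j/j!\le6A(A\sqrt S)^{j-2}$. Summing the exponential series, for $|t|\le1/(2A\sqrt S)$,
\[
\E_ie^{tX}\le1+t\,\E_iX+12At^2\le e^{t\E_iX+12At^2}.
\]
Apply this with $tz_i$ in place of $t$, conditioning on the anchors in turn. Since $\sum_iz_i^2=1$, we get $\E\exp(tn\,u^\top N(\pi)z)\le e^{12Ant^2}$. The value $t=\eta/(48A)$ is admissible, and Markov's inequality yields
\[
\Pr\big(u^\top N(\pi)z>\eta/2\big)\le e^{-n\eta^2/(192A)} .
\]
For any single rollout, the same series gives
\begin{equation}\label{eq:mgf}
\E e^{t(Y-\E Y)}\le e^{6t^2},\qquad|t|\le1/2 .
\end{equation}
Hence the same tail bound holds for $\sum_iz_i(\hat J_i-J(\pi_i))$.

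The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. The norm of a matrix or a vector is at most twice the maximum of its bilinear or linear form over such nets \cite[Sec.~4.2 and 4.4]{versh}. A union bound over the nets and the deterministic policies gives
\[
\Pr(\mathcal E^c)\le2(9A)^S9^Ke^{-n\eta^2/(192A)}\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

At most $K$ anchors are created, and each costs $2n$ rollouts. By Lemma~\ref{lem:conc}, $\mathcal E$ holds with probability at least $1-\delta$. On $\mathcal E$, Lemma~\ref{lem:count} shows that the cap is never reached. An answer at a new anchor has error at most $\eta$. By Lemma~\ref{lem:sound}, any other answer has error at most
\[
\eta\big(3\sqrt S\,C(\pi)+2\big)\le\eps\max\{1,C(\pi)\}.
\]
Forming $\hat M(\pi)$ takes $\mathcal O(SAK)$ operations. The minimizer of \eqref{eq:ls} is proportional to $(\hat M^\top\hat M+\eta^2I)^{-1}\mathbf 1$, which takes $\mathcal O(K^3)$ operations because $K\ge S$. \qed

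\subsection{Proof of Theorem~\ref{thm:features}}

Let $c^\pi$ be the coefficient vector of the centered $Q^\pi$ in the basis $\phi$, and let $q_\pi$ be that of $d^\pi/w$ in the basis $\psi$. Define the known matrix
\[
T_\pi[j,j']=\int\psi_j(s)\sum_a\pi(a|s)\phi_{j'}(s,a)\,w(ds).
\]
Since $(\sum_a\pi(a|s)f(s,a))^2\le\sum_af(s,a)^2$ for any $f$, Bessel's inequality gives $\|T_\pi\|\le\sqrt A$. Set
\[
G^\pi=2\big(\sqrt A\,c^\pi,\ T_\pi c^\pi\big),\quad L_\pi(x,y)=\tfrac12\big(T_\pi x/\sqrt A-y\big).
\]
Then $\|L_\pi\|\le1$ and $L_\pi G^{\pi'}=(T_\pi-T_{\pi'})c^{\pi'}$. This gives property (a), and the performance difference identity gives (b).

In a probe, replace $b$ by one of the two policies $(1\pm\phi_j(s,a)/B)/A$. The two expected returns differ by $2c_j^\pi/B$. In particular $|c^\pi_j|\le B\ln3$, so (c) holds with $\nu=2m+1$ and $R=11AmB^2$.

Take $\eta=\eps/8$, $K=\lceil2\nu\log_2(R/\eta^2)\rceil$ and
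\[
n=\big\lceil192AB^2\eta^{-2}\big((m+K)\ln9+\ln(3/\delta)\big)\big\rceil .
\]
At each anchor, run $n$ ordinary rollouts and $n$ probes of each of the at most $2m$ types. Let the $j$th entry of $\hat c_i$ be $B/2$ times the difference of the two corresponding averages. Run Algorithm~\ref{alg:critic} with the columns $(T_\pi-T_{\pi_i})\hat c_i$. This uses at most $K(2m+1)n$ rollouts.

It remains to verify $\mathcal E$. Let $N_1$ and $N_2$ have the columns $\sqrt A(\hat c_i-c^{\pi_i})$ and $T_{\pi_i}(\hat c_i-c^{\pi_i})$, padded as before. Then
\[
\hat M(\pi)-M(\pi)=T_\pi N_1/\sqrt A-N_2,
\]
so it suffices to bound both norms by $\eta/2$. For fixed unit vectors $u,z$, each of $u^\top N_1z$ and $u^\top N_2z$ is a weighted sum of centered returns. Each weight is determined before its rollout and has size at most $\sqrt AB/(2n)$. The squares of the weights sum to at most $AB^2/(2n)$. By \eqref{eq:mgf}, the moment generating function of the sum is at most $\exp(3AB^2t^2/n)$ for $0\le t\le n/(\sqrt AB)$. Taking $t=n\eta/(24AB^2)$, the sum exceeds $\eta/4$ with probability at most $e^{-n\eta^2/(192AB^2)}$. The net argument and the bound for $\hat J_i$ in Lemma~\ref{lem:conc} now give
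\[
\Pr(\mathcal E^c)\le3\cdot9^{m+K}e^{-n\eta^2/(192AB^2)}\le\delta .
\]
Lemmas~\ref{lem:sound} and \ref{lem:count} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The family.} Let $\beta=112\,\eps\sqrt m\le1/2$. Draw independent uniform signs $\sigma_{iaj}$ for $1\le i,j\le m$ and $2\le a\le A$, and put $\sigma_{i1j}=0$. There are $N=m^2(A-1)\ge25$ signs.

The episode starts uniformly on $x_1,\dots,x_m$. Action $a$ at $x_i$ pays nothing and leads to $y_j$ with probability $(1+\beta\sigma_{iaj})/(2m)$ for $1\le j\le m$, and otherwise to $y_0$. The reward in the second layer is Bernoulli. Its mean at $y_0$ is $1/2$. At $y_j$ with $j\ge1$, it is $3/4$ for action $1$ and $1/4$ for the other actions. With $\xi_j=2\pi(1|y_j)-1$,
\begin{equation}\label{eq:family}
J_\sigma(\pi)=\frac12+\frac1{8m^2}\sum_{i,a,j}\pi(a|x_i)(1+\beta\sigma_{iaj})\xi_j .
\end{equation}
The return is Bernoulli with this mean, which lies in $[1/4,3/4]$. The probabilities of visiting a state under two policies differ by a factor of at most $3$, and $w=d^{\pi^0}/2$. Hence $C(\pi)\le6$.

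\emph{Separation.} Suppose that $\sigma$ and $\sigma'$ differ in at least $N/4$ signs. For each $i$, choose the action $a_i$ for which the number $k_i$ of indices $j$ with $\sigma_{ia_ij}\ne\sigma'_{ia_ij}$ is largest. Then $\sum_ik_i\ge m^2/4$. For $\xi\in\{\pm1\}^m$, let
\[
D_i=\sum_j(\sigma_{ia_ij}-\sigma'_{ia_ij})\xi_j .
\]
Consider a deterministic policy that realizes $\xi$ in the second layer, and at $x_i$ plays $a_i$ if $D_i>0$ and action $1$ otherwise. For this policy,
\[
J_\sigma-J_{\sigma'}=\frac\beta{8m^2}\sum_i\max\{D_i,0\}.
\]
A sum of $k$ uniform signs has second moment $k$ and fourth moment at most $3k^2$. By H\"older's inequality its mean absolute value is at least $\sqrt{k/3}$. So for uniform $\xi$,
\[
\E\max\{D_i,0\}\ge\sqrt{k_i/3}\ge k_i/\sqrt{3m}.
\]
Some deterministic policy therefore has $J_\sigma-J_{\sigma'}\ge\beta/(32\sqrt{3m})>2\eps$.

\emph{Information needed.} Let $Z$ be the transcript, including the learner's random seed. By the separation, the set of $\sigma$ for which a given output is accurate has Hamming diameter below $N/4$. By Hoeffding's inequality its prior probability is at most $e^{-N/8}$. Success thus has probability at least $2/3$ under the joint law of $(\sigma,Z)$, and at most $e^{-N/8}$ under the product of the marginals. The data processing inequality gives
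\[
I(\sigma;Z)\ge\frac23\cdot\frac N8-\ln2\ge\frac N{24}.
\]

\emph{Information available.} Let $P_\sigma$ be the law of $Z$, and let $\sigma^e$ be $\sigma$ with the sign $e=(i,a,j)$ flipped. By \eqref{eq:family}, this flip changes $J_\sigma(\pi)$ by at most $\beta\pi(a|x_i)/(4m^2)$. For every $\pi$, the squares of these changes sum over $e$ to at most $\beta^2/(16m^2)$. The divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$. The chain rule over the adaptive rollouts gives
\[
\sum_e\mathrm{KL}(P_\sigma\|P_{\sigma^e})\le\frac{T\beta^2}{3m^2}.
\]
Using the independence of the signs and then the convexity of the divergence,
\begin{align*}
I(\sigma;Z)&\le\sum_eI(\sigma_e;Z\mid\sigma_{-e})\\
&\le\frac12\sum_e\E\,\mathrm{KL}(P_\sigma\|P_{\sigma^e})\le\frac{T\beta^2}{6m^2}.
\end{align*}
The two bounds yield $T\ge m^2N/(4\beta^2)=m^3(A-1)/(224\eps)^2$. \qed

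\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from monotone 3-SAT, in which each clause has at most three literals, all positive or all negative. This problem is NP-complete \cite{gold}. Encodings of clauses in decision processes go back to \cite{pt}, and a related hardness result for differences of returns is in \cite{petrik}. Here we compose copies of an encoding in series, so that only a rollout that solves the formula is informative.

Let the formula have $m$ clauses. We may assume that both kinds of clause occur and that every variable is used.

\emph{The two MDPs.} There are $2m^2$ blocks. Block $\ell$ has three layers: two entry states $u_\ell^+$ and $u_\ell^-$, one state per clause, and one state per variable. From $u_\ell^+$ the process moves to a uniform positive clause, and from $u_\ell^-$ to a uniform negative clause. At a clause, the three actions lead to its variables, with repetition if needed. At a variable, action $1$ leads to $u_{\ell+1}^+$ and the other actions lead to $u_{\ell+1}^-$. After the last block, $u^+$ pays $1$, $u^-$ pays $0$, and the episode stops. There are no other rewards.

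A hidden sign $\sigma$ selects one of two MDPs. From a single initial state, the process moves to $u_1^\sigma$ with probability $3/4$ and to $u_1^{-\sigma}$ otherwise. We have $m\le S=\mathcal O(m^3)$, and the uniform policy visits every state with probability at least $1/(12m)$.

For a policy $\pi$, let $p_\ell^\pm$ be the probability of reaching $u_{\ell+1}^+$ from $u_\ell^\pm$. Then
\[
V^\pi(u_\ell^+)-V^\pi(u_\ell^-)=(p_\ell^+-p_\ell^-)\big(V^\pi(u_{\ell+1}^+)-V^\pi(u_{\ell+1}^-)\big),
\]
and therefore
\begin{equation}\label{eq:product}
J_+(\pi)-J_-(\pi)=\frac12\prod_{\ell=1}^{2m^2}(p_\ell^+-p_\ell^-).
\end{equation}
Call $\pi$ \emph{revealing} if $|p_\ell^+-p_\ell^-|>1-1/(2m)$ for some $\ell$. This can be checked in polynomial time. If $\pi$ is not revealing, then \eqref{eq:product} is at most $e^{-m}$ in absolute value.

\emph{A revealing policy solves the formula.} Let $t_v$ be the probability of action $1$ at the variable $v$ in such a block. If $p_\ell^+>p_\ell^-$, then $1-p_\ell^+$ and $p_\ell^-$ are both below $1/(2m)$. Each clause is selected from its entry state with probability at least $1/m$. So every positive clause contains a variable with $t_v>1/2$, and every negative clause contains one with $t_v<1/2$. Setting $v$ true exactly when $t_v>1/2$ satisfies the formula. If $p_\ell^+<p_\ell^-$, the same argument applies with $1-t_v$ in place of $t_v$.

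\emph{The learner must find one.} Suppose that the formula is satisfiable. A satisfying assignment gives a policy with $p_\ell^+=1$ and $p_\ell^-=0$ in every block, for which \eqref{eq:product} equals $1/2$. No function is then within $1/5$ of both $J_+$ and $J_-$. The laws of the learner's transcript under the two signs must therefore be at total variation distance at least $1/3$.

Couple the two runs using the same seed and, while they agree, an optimal coupling of each Bernoulli return. At a policy that is not revealing they separate with probability at most $e^{-m}$. If the learner uses at most $T=\mathrm{poly}(m)$ rollouts, its run with $\sigma=+$ thus submits a revealing policy with probability at least $1/3-Te^{-m}$.

\emph{The reduction.} Simulate the sampling phase of the learner with $\sigma=+$, and accept if it submits a revealing policy. Each return is simulated in polynomial time, up to exponentially small error, by computing $J_+(\pi)$ with dynamic programming and tossing a coin. The learner's final computation is never run. An unsatisfiable formula is never accepted, and for large $m$ a satisfiable one is accepted with probability at least $1/4$. Repetition puts monotone 3-SAT in RP, so $\mathrm{NP}=\mathrm{RP}$. \qed

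\end{document}
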